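# A TEST FOR NONSINGULAR $M$-MATRICES WITH A PRESCRIBED GROWTH FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each integer $q$ with $1\le q\le n$, we give a test that decides whether an $n\times n$ $Z$-matrix is a nonsingular $M$-matrix. It has growth factor at most $q$ in exact arithmetic and costs $O(n^3/q)$ elementary operations more than Gaussian elimination. In floating point arithmetic with unit roundoff $u$ (with $n^2u\le1$ and no overflow or underflow), its answer is exact for a matrix obtained by multiplying the off-diagonal entries by a common factor $1+O(u\log 2q)$. Symmetric pivoting alone cannot give such growth: its worst-case growth factor on nonsingular $M$-matrices, with the best order for each matrix, is $n-\Theta(\sqrt{n\log n})$.

## 1. Introduction and notation

A $Z$-matrix is a real square matrix with no positive entry off the diagonal. If its diagonal is positive, we write it as $M=D-N$, with $D=\operatorname{diag}(d_1,\dots,d_n)$ its diagonal part and $N=(n_{ij})\ge0$. Otherwise it cannot be a nonsingular $M$-matrix. A $Z$-matrix is a nonsingular $M$-matrix if and only if it has a nonnegative inverse, and if and only if its leading principal minors are positive. For $M=D-N$ this is also equivalent to $\rho(D^{-1}N)<1$ (see Chapter 6 of [5]). With $e=(1,\dots,1)^T$, two consequences are the following.

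- **(P1)** A $Z$-matrix $A$ with $Ae\le0$ is not a nonsingular $M$-matrix.
- **(P2)** A $Z$-matrix is a nonsingular $M$-matrix if and only if a given diagonal entry is positive and the Schur complement of that entry is empty or a nonsingular $M$-matrix.

Ahac and Olesky [1] bounded the growth factor of Gaussian elimination (GE) on $M$-matrices by choosing diagonally dominant pivot columns. Using dominant rows, Peña [12] obtained a test for all $Z$-matrices with growth factor at most $n-1$, which adds $O(n^2)$ operations to GE. Later tests are faster, but solve a different problem. Azimzadeh's test [4] costs $O(n^2)$ and requires a weakly diagonally dominant matrix. The randomized method of [2] runs in almost linear time, decides only up to a tolerance, and has a cost depending on that tolerance and on the conditioning. The entrywise accurate eliminations of [3], [8], [10] also start from a diagonally dominant matrix. We know of no improvement of the bound $n-1$ for arbitrary $Z$-matrices.

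In Section 2 we present a test depending on an integer $q\in[1,n]$, which adds $O(n^3/q)$ operations to GE. In Section 3 we prove that its growth factor in exact arithmetic is at most $q$. The choice $q=n-1$ recovers both bounds of Peña. Other choices give, for fixed $\varepsilon\in(0,1)$ and large $n$:

| Growth factor at most | Cost |
|---|---|
| $\varepsilon n$ | GE $+\,O(n^2/\varepsilon)$ |
| $\log_2 n$ | $(1+o(1))$ times GE |
| $O(1/\varepsilon)$ | $(1+\varepsilon)$ times GE |
| $1$ | $(3/2+o(1))$ times GE |

We do not obtain bounded growth and an $O(n^2)$ overhead simultaneously.

A growth factor can always be reduced by first dividing the matrix by a large constant, which does nothing for stability. Our test does not rescale the matrix: it stores partial sums of the entries of the true Schur complements. Only an auxiliary right-hand side is normalized. Moreover, we prove stability directly. Under standard assumptions on the arithmetic and $n^2u\le1$, Theorem 3.2 gives a componentwise backward error $O(u\log 2q)$. For fixed $q$ this is independent of $n$ and has the order of the error made in rounding the data. The test of [12] has no such property (Example 3.3).

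In Section 4 we show that a different symmetric pivoting strategy would not have been enough: the best possible bound for such strategies is $n-\Theta(\sqrt{n\log n})$. For growth under all pivot orders in general matrices, see [9] and [13].

Throughout, $\mu$ is the largest entry of $D$ and $N$. We write $S$ for the set of eliminated indices and $R$ for the set of remaining ones. The submatrix of $A$ with rows in $S$ and columns in $R$ is $A[S,R]$, and $A[S]:=A[S,S]$. The Schur complement of $M[S]$ in $M$ is $M/S$.

## 2. Split elimination and test

We keep the Schur complement in the form

$$M/S=D[R]-C-FZ,\qquad C,F,Z\ge0, \tag{2.1}$$

where $F$ has $s$ columns and $Z$ has $s$ rows. The product $FZ$ is never formed. To *detach* a column $j\in R$ means to append column $j$ of $C$ to $F$, to append the $j$th unit row vector to $Z$, and to replace column $j$ of $C$ by zero. This preserves (2.1).

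**Lemma 2.1.** *Assume (2.1). Given $k\in R$, let*

$$v_j:=c_{kj}+\sum_{l}f_{kl}z_{lj}\quad(j\in R),\qquad p:=d_k-v_k. \tag{2.2}$$

*Suppose that $p>0$ and put $r_j:=v_j/p$ for $j\ne k$. Then (2.1) holds for $S\cup\{k\}$ after the updates*

$$c_{ij}\leftarrow c_{ij}+c_{ik}r_j,\qquad z_{lj}\leftarrow z_{lj}+z_{lk}r_j\qquad(i,j\in R\setminus\{k\},\ l\le s) \tag{2.3}$$

*and the deletion of row $k$ of $C,F$ and column $k$ of $C,Z$. If $b=\nu(M/S)e$ for a scalar $\nu$, and $\alpha:=b_k/p$, then this relation is preserved by*

$$b_i\leftarrow b_i+c_{ik}\alpha+\sum_l f_{il}(z_{lk}\alpha)\qquad(i\in R\setminus\{k\}). \tag{2.4}$$

*Proof.* Let $W=C+FZ$. Then $v$ is row $k$ of $W$ and $p$ is the pivot. One step of GE replaces $w_{ij}$ by $w_{ij}+w_{ik}r_j$. Since $w_{ik}=c_{ik}+\sum_lf_{il}z_{lk}$, this is the effect of (2.3). Formula (2.4) is the same step applied to the right-hand side of the system $(M/S)x=b$, whose solution is $\nu e$. $\square$

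The test chooses pivots by Peña's rule. It also carries a weight $\omega_j$ that bounds column $j$ of $C$, and detaches the column before it becomes too large. Let $\nu:=2^{-\lceil\log_2n\rceil}$, so that $\nu n\le1$.

**Algorithm 2.2.** *Start with $R=\{1,\dots,n\}$, $C=N$, $s=0$, $\omega=e$ and $b=D(\nu e)-N(\nu e)$. Repeat the following steps until $R$ is empty, and then answer **yes**.*

- **(I)** *For each $j\in R$ with $\omega_j>q/2$, provided that $s<2n/q$, detach column $j$ and set $\omega_j:=0$.*
- **(II)** *Choose $k\in R$ with $b_k$ maximal. If $b_k\le0$, and this is the first time that it happens, compute $h:=C(\nu e)+F(Z(\nu e))$.*
  - **(II.A)** *If $h_i\ge\nu d_i$ for all $i\in R$, stop and answer **no**.*
  - **(II.B)** *Otherwise set $b_i:=\nu d_i-h_i$ for $i\in R$ and choose $k$ again.*
- **(III)** *Compute $v$ and $p$ by (2.2). If $p\le0$, stop and answer **no**.*
- **(IV)** *Apply (2.3), (2.4) and $\omega_j\leftarrow\omega_j+\omega_kr_j$ for $j\in R\setminus\{k\}$. Then delete the index $k$.*

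As we shall see, case (II.B), the stop in (III) and the restriction on $s$ matter only in the presence of rounding errors.

**Theorem 2.3.** *Let $1\le q\le n$.*

(i) *In exact arithmetic, Algorithm 2.2 answers yes if and only if $M$ is a nonsingular $M$-matrix. Whenever it reaches* (III),

$$b_k>0,\qquad \sum_{j\in R}v_j<d_k,\qquad p>0,\qquad \sum_{j\in R\setminus\{k\}}r_j<1. \tag{2.5}$$

(ii) *With or without rounding errors, it performs at most $O(n^3/q)$ elementary operations more than a complete GE.*

*Proof.* (i) By Lemma 2.1, both (2.1) and $b=\nu(M/S)e$ hold throughout. If $\max_i b_i\le0$, then $h_i=\nu d_i-b_i\ge\nu d_i$ for all $i\in R$, and the algorithm stops in (II.A). This answer is right by (P1) and (P2). Otherwise

$$0<b_k=\nu\Big(d_k-\sum_{j\in R}v_j\Big)=\nu\Big(p-\sum_{j\ne k}v_j\Big),$$

which gives (2.5). If $R$ is exhausted, all pivots were positive, and the answer is right by (P2).

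(ii) The divisions $v_j/p$ and the update of $C$ cost the same as a step of GE. Step (I) enforces $s\le\lceil2n/q\rceil\le3n/q$. The initial $b$, the single computation of $h$ and the detachments cost $O(n^2)$ in total. Everything else costs $O((s+1)n)$ per step. $\square$

**Remark 2.4.** For $q=1$, all columns are detached at once, so $C=0$ and $F$ consists of rows of $N$. The rows of $Z$ with indices in $R$ are unit vectors. The others form $M[S]^{-1}N[S,R]$, which is, up to sign, the matrix maintained by the Gauss–Huard method (see [7]). If we skip the known zeros, each of (2.2), (2.3) and (2.4) takes $|S||R|+O(n)$ multiplications and as many additions. The total is $n^3/2+O(n^2)$ of each, against $n^3/3+O(n^2)$ for GE. Thus the test interpolates between Gauss–Huard elimination and GE, both with Peña's pivots.

Nothing in Sections 2 and 3 requires $N$ to have a zero diagonal. Taking $D=I$, we can therefore check whether a nonnegative matrix $N$ satisfies $\rho(N)<1$.

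## 3. Growth factor and rounding errors

Let $g$ be the largest absolute value among the data, the entries of $C,F,b,h,v,p$, and the products and partial sums from which these are computed, divided by $\mu$. The numbers $z_{lj},r_j,\alpha,\omega_j$ are unchanged when $M$ is multiplied by a positive constant. Like the multipliers of GE, they are not included in $g$, but we bound them too.

**Theorem 3.1.** *In exact arithmetic, for every input $M=D-N$, Algorithm 2.2 has growth factor $g\le q$. Moreover, $z_{lj},r_j,\alpha\in[0,1]$ and $\omega_j\in[0,q]$.*

*Proof.* We claim that, throughout the algorithm,

$$c_{ij}\le\mu\omega_j,\qquad 0\le\omega_j\le q,\qquad Ze\le e,\qquad \sum_{j\in R}\omega_j+\frac{sq}{2}\le n. \tag{3.1}$$

These inequalities hold at the start. A detachment preserves them, since it raises $s$ by one and lowers $\sum_j\omega_j$ by more than $q/2$. If some $\omega_j>q/2$, the last inequality gives $s<2n/q$. Hence the restriction in (I) never prevents a detachment, and after (I) all weights are at most $q/2$.

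Now consider (IV), using (2.5). We have

$$c_{ij}+c_{ik}r_j\le\mu(\omega_j+\omega_kr_j),\qquad \omega_j+\omega_kr_j\le \frac q2+\frac q2=q.$$

The deleted weight $\omega_k$ is replaced by $\omega_k\sum_jr_j\le\omega_k$, so the total weight does not increase. For the same reason, the row sums of $Z$ do not increase. This proves (3.1).

Consequently the entries of $C$ are at most $q\mu$, and so are those of $F$, which were entries of $C$. By (2.5), the numbers $v_j$ and $p$ lie in $[0,\mu]$, and $\alpha=\nu(1-\sum_jr_j)\in(0,1]$.

Next, $\nu d_i-b_i$ is the $i$th component of $\nu(C+FZ)e$, so it is nonnegative. Initially it is at most $\nu n\mu\le\mu$, and it never increases, by (2.4). Thus $|b_i|\le\mu$ and $0\le h_i\le\mu$, and the amount added to $b_i$ in one step is at most $\mu$.

Finally, all terms accumulated in $C$, $v$, $h$, $N(\nu e)$ and the increments of $b$ are nonnegative. The same bounds therefore hold for the individual products and partial sums. $\square$

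We turn to rounding errors. We assume binary floating point arithmetic with rounding to nearest and unit roundoff $u\le2^{-10}$. We also assume that $n^2u\le1$, that the entries of $D$ and $N$ are floating point numbers, and that no overflow or underflow occurs. Multiplication by $\nu$ is then exact.

The sums defining $C$, $Z$, $v$, $Z(\nu e)$ and $h$ are accumulated in blocks, following an idea of Blanchard, Higham and Mary [6]. A block is closed when it has $q$ terms or when the current value of the sum is needed. Its terms are then added pairwise, and the result is passed to the compensated algorithm Sum2 of [11].

Sum2 uses $O(1)$ operations per summand and can return its current value at any time. By Proposition 4.5 of [11], for $m$ nonnegative summands with $mu<1$, its relative error is at most

$$u+\Big(\frac{(m-1)u}{1-(m-1)u}\Big)^2.$$

Here $s\le2n$ and so $m\le3n$, which makes this bound at most $12u$. Before reaching Sum2, each term undergoes at most $1+\lceil\log_2q\rceil$ roundings. Put

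$$\kappa:=(1-u)^{-14-\lceil\log_2q\rceil}=1+O(u\log 2q).$$

Then every value read from one of these sums lies between $\kappa^{-1}$ and $\kappa$ times the exact sum of the exact products of its computed operands. The same bounds hold for a single subtraction or division with a positive result.

**Theorem 3.2.** *Under these assumptions and with this summation, Algorithm 2.2 still adds $O(n^3/q)$ operations to GE. It answers yes if $\rho(D^{-1}N)<\kappa^{-5}$, and no if $\rho(D^{-1}N)\ge\kappa^{5}$. In particular, its answer is always the exact answer for $D-\theta N$, for some $\theta$ with $|\theta-1|=O(u\log2q)$.*

*Proof.* Each block costs $O(1)$ additional operations. There are $O(n^3)$ terms, and hence $O(n^3/q)$ full blocks. Values are read $O((s+1)n)$ times per step, and $O(n^2)$ times in total for the detachments and for $h$. This proves the bound on the cost.

Given $\theta>0$, consider the *exact* elimination (2.2), (2.3) of $D-\theta N$, with the same pivot indices and detachments as the floating point computation. We mark its quantities with a bar, and leave the computed values unmarked. Lemma 2.1 applies to it as long as its pivots are positive.

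*First suppose that $\rho(D^{-1}N)<\kappa^{-5}$, and take $\theta=\kappa^5$.* Then $D-\theta N$ is a nonsingular $M$-matrix, so every $\bar p$ is positive. We prove by induction on the order of computation that

$$c_{ij}\le\kappa^{-4}\bar c_{ij},\qquad f_{il}\le\kappa^{-4}\bar f_{il},\qquad z_{lj}\le\bar z_{lj},\qquad r_j\le\kappa^{-1}\bar r_j. \tag{3.2}$$

By (2.2) and the induction hypothesis, $v_j\le\kappa^{-3}\bar v_j$. Hence $d_k-v_k\ge\bar p>0$ and $p\ge\kappa^{-1}\bar p$. Therefore

$$r_j\le\kappa\, v_j/p\le\kappa^{-1}\bar r_j.$$

An entry $c_{ij}$ is a sum of products $c_{ik}r_j$ from earlier steps, together with $n_{ij}$ if column $j$ has never been detached. Each of these terms is at most $\kappa^{-5}$ times the corresponding term of $\bar c_{ij}$. For $n_{ij}$, this is due to the choice of $\theta$. Thus $c_{ij}\le\kappa\cdot\kappa^{-5}\bar c_{ij}$, and $F$ inherits this bound.

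A new row of $Z$ remains exactly a unit vector until the index of its nonzero entry is eliminated. From then on, its entries are sums of products $z_{lk}r_j\le\kappa^{-1}\bar z_{lk}\bar r_j$. So $z_{lj}\le\bar z_{lj}$, which completes the induction.

We have seen that $p>0$ at every step, so the algorithm does not stop in (III). If $h$ is computed, (3.2) gives $h\le\kappa^{-2}\bar h$, where $\bar h=\nu(\bar C+\bar F\bar Z)e$. By (P1) and (P2), $\bar h_i<\nu d_i$ for some $i$. So the algorithm does not stop in (II.A) either, and it answers yes.

*Now suppose that the answer is yes, and take $\theta=\kappa^{-5}$.* All computed pivots are positive. We prove by the same induction that every $\bar p$ is positive and that

$$c_{ij}\ge\kappa^{4}\bar c_{ij},\qquad f_{il}\ge\kappa^{4}\bar f_{il},\qquad z_{lj}\ge\bar z_{lj},\qquad r_j\ge\kappa\bar r_j.$$

Indeed, $v_j\ge\kappa^3\bar v_j$, whence $0<p\le\kappa(d_k-v_k)\le\kappa\bar p$ and $r_j\ge\kappa^{-1}v_j/p\ge\kappa\bar r_j$. Each term of $c_{ij}$ is at least $\kappa^5$ times its counterpart. Each product in $z_{lj}$ is at least $\kappa$ times its counterpart. Summation loses at most a factor $\kappa$, which completes the induction.

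By (P2), $D-\kappa^{-5}N$ is a nonsingular $M$-matrix, that is, $\rho(D^{-1}N)<\kappa^5$. The last assertion follows by taking $\theta=\kappa^{-5}$ if the answer is yes, and $\theta=\kappa^5$ if it is no. $\square$

As in [3], [8], [10], this analysis rests on the accuracy of sums of nonnegative numbers. It needs no diagonal dominance and does not use the rule that selects the pivots. Since $b$ suffers from cancellation, it is important that $b$ never decides the answer, as the next example shows.

**Example 3.3.** In IEEE double precision, consider

$$M=\begin{pmatrix}1&-2^{60}\\-2^{-61}&1\end{pmatrix},\qquad \rho(D^{-1}N)=2^{-1/2}.$$

The test of [12] computes $Me$ as $(-2^{60},1)^T$ and chooses the second index as pivot. The remaining component of the right-hand side becomes $-2^{60}+2^{60}=0$. That test examines the right-hand side before the new matrix, and so it rejects $M$. Algorithm 2.2 meets the same zero, but then finds $h_1=\nu/2<\nu d_1$ and answers yes.

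## 4. Optimal symmetric pivoting

Given a nonsingular $M$-matrix and an order of its indices, the growth factor of GE in that order is the largest absolute value of an entry of $M$ or of the successive Schur complements, divided by $\mu$. Let $\gamma_n$ be the supremum, over all $n\times n$ nonsingular $M$-matrices, of the minimum of this number over all orders. Theorem 3.1 of [12] bounds by $n-1$ the growth along its own order. We now determine what the best order can achieve.

**Theorem 4.1.** *For all sufficiently large $n$,*

$$n-13\sqrt{n\log_2n}\ \le\ \gamma_n\ \le\ n-\tfrac13\sqrt{n\log_2n}.$$

We normalize $\mu=1$ and write $M/S=D[R]-W$, where

$$W=N[R]+N[R,S]M[S]^{-1}N[S,R].$$

The diagonal entries of $M/S$ lie in $(0,1]$, so only the entries $w_{ij}$ with $i\ne j$ matter. By the Neumann series of $M[S]^{-1}$, $w_{ij}$ is the total weight of the walks from $i$ to $j$ whose interior vertices lie in $S$. The weight of a walk is the product of the entries of $N$ on its arcs, divided by the product of the $d_k$ at its interior vertices, with multiplicities.

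**Lemma 4.2.** *Let $M$ be a nonsingular $M$-matrix with $\mu=1$, and put $x=M^{-1}e>0$ and $y=(M^T)^{-1}e>0$. For every partition $S=S_1\cup S_2$ and all distinct $i,j\in R$,*

$$w_{ij}\le\frac{y_j}{y_i}, \tag{4.1}$$

$$w_{ij}\le\Big(1+\sum_{k\in S_1}\frac{y_k}{y_i}\Big)\Big(1+\sum_{l\in S_2}\frac{x_l}{x_j}\Big). \tag{4.2}$$

*Proof.* Let $G=N[R,S]M[S]^{-1}$ and $H=M[S]^{-1}N[S,R]$, which are nonnegative. From $y^TM\ge0$ and $Mx\ge0$ we get $y[R]^TG\le y[S]^T$ and $Hx[R]\le x[S]$. Hence $G_{ik}\le y_k/y_i$ and $H_{lj}\le x_l/x_j$. Also

$$y[R]^TW\le y[R]^TN[R]+y[S]^TN[S,R]\le y[R]^TD[R],$$

which gives (4.1).

In a walk contributing to $w_{ij}$, let $k$ be the last interior vertex in $S_1$, or the initial vertex if there is none. The next vertex $l$ lies in $S_2$ or is the final vertex. Cut the walk at this arc, for which $n_{kl}\le1$. The initial parts contribute at most $G_{ik}$, or $1$ if $k=i$. The final parts contribute at most $H_{lj}$, or $1$ if $l=j$. Summing over $k$ and $l$ gives (4.2). $\square$

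*Proof of Theorem 4.1. Upper bound.* Let $\delta=\frac13\sqrt{n\log_2n}$. First try the order of increasing $y$. By (4.2) with $S_2=\emptyset$, at each stage

$$w_{ij}\le1+\sum_{k\in S}y_k/Y,\qquad Y:=\min_{i\in R}y_i.$$

If this bound never exceeds $n-\delta$, we are done. Otherwise fix a stage where it does, and multiply $y$ by a constant so that $Y=1$. Then $y_k\le1$ on $S$, and

$$|R|+\sum_{k\in S}(1-y_k)<\delta+1.$$

So the set $K=\{k\in S:y_k\ge1/2\}$ omits fewer than $\sigma:=2(\delta+1)$ of the $n$ indices.

Let $L=\lfloor\log_2n\rfloor-1$. Summing a geometric series for each $k\notin K$, we obtain

$$\sum_{a=1}^{L}\ \sum_{k:\,y_k<2^{-a}}2^ay_k\le2\sigma.$$

Hence there is $\beta\in[2/n,1/2]$ such that $J_1=\{k:y_k<\beta\}$ satisfies $\sum_{k\in J_1}y_k/\beta\le2\sigma/L$. Let $J_2$ be the set of indices outside $K\cup J_1$. We use the following new order: first $J_1$ by increasing $y$, then $J_2$ by increasing $x$, and finally $K$.

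While $J_1$ is being eliminated, (4.2) with $S_2=\emptyset$ gives $w_{ij}\le1+\sigma$. Afterwards, every remaining $i$ has $y_i\ge\beta$. If $j\in K$, then (4.1) gives $w_{ij}\le1/\beta\le n/2$. If $j\in J_2$, then only $J_1$ and a set $S_2\subset J_2$ of indices $l$ with $x_l\le x_j$ have been eliminated. In this case (4.2) gives

$$w_{ij}\le(1+2\sigma/L)(1+\sigma)=\big(\tfrac89+o(1)\big)n.$$

All three bounds are below $n-\delta$ for large $n$.

*Lower bound.* Let $\tau=\lfloor3\log_2n\rfloor+1$ and $B=\lceil\sqrt{3n/\tau}\,\rceil$. Partition the indices into sets $V_t$, $-\tau\le t\le\tau$, with $|V_{\pm\tau}|=\tau B$ and $|V_t|=B$ for $0<|t|<\tau$. The set $V_0$ takes the remaining

$$m\ge n-4\tau B=n-(12+o(1))\sqrt{n\log_2n}$$

indices. Choose a *root* in each $V_t$. We define $M=I-N_0-E$ by the following weighted arcs:

- In $N_0$, each $V_t$ carries a directed cycle through all its indices, with arcs of weight $\lambda_t=(1-1/n)^{1/|V_t|}$.
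- In $N_0$, an arc of weight $1/(2n)$ goes from the root of $V_t$ to the root of $V_{t+1}$, for $t<\tau$.
- In $E$, an arc of weight $1$ goes from every index of $V_t$ to every index of $V_{t'}$ whenever $t'\le t-\tau$.

Thus $\mu=1$. A simple path along one of the cycles has weight at least $1-1/n$. The total weight of all walks inside $V_t$ from one given index to another, or to itself, is $n\lambda_t^a$ for some $0\le a<|V_t|$. It therefore lies in $[n-1,n]$.

Let us check that $M$ is a nonsingular $M$-matrix. For $i\in V_t$ and $j\in V_{t'}$, the entry $(i,j)$ of $(I-N_0)^{-1}\ge0$ is at most $n2^{t-t'}$ if $t'\ge t$, and is zero otherwise. Let $\xi$ be the vector equal to $2^t$ on $V_t$. Then $(I-N_0)^{-1}\xi\le n^2\xi$ and $E\xi\le n2^{-\tau}\xi$. Since $2^\tau>n^3$, we have $\rho((I-N_0)^{-1}E)<1$, and so $M^{-1}\ge0$.

Now fix any order. We distinguish two cases.

*Case 1: some $i\in V_\tau\cup V_{-\tau}$ remains when the last index $j$ of $V_0$ is about to be eliminated.* If $i\in V_\tau$, then for each $k\in V_0$ we can go from $i$ to $k$ by an arc of $E$, and then along the cycle to $j$. Hence $w_{ij}\ge(1-1/n)m$. If $i\in V_{-\tau}$, we go from $j$ along the cycle to $k$ and then to $i$, and obtain $w_{ji}\ge(1-1/n)m$. For large $n$, this is at least $n-13\sqrt{n\log_2n}$.

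*Case 2: both $V_\tau$ and $V_{-\tau}$ are exhausted before $V_0$.* Transposing $M$ and replacing $t$ by $-t$ gives a matrix of the same form. We may therefore assume that $V_\tau$ is exhausted first. Consider the stage at which the last index $j$ of $V_{-\tau}$ is about to be eliminated. Let $t$ be the largest integer such that $V_t$ is not exhausted. Then $0\le t<\tau$, and all of $V_{t+1}$ has been eliminated. Let $i$ be the root of $V_t$ if it remains, and otherwise the last remaining index before the root on its cycle.

Consider the walks made of the following five parts:

1. the simple path from $i$ to the root of $V_t$;
2. the arc to the root of $V_{t+1}$;
3. any walk inside $V_{t+1}$;
4. an arc of $E$ to any index of $V_{-\tau}$;
5. the simple path from there to $j$.

All their interior vertices have been eliminated. Hence

$$w_{ij}\ge\Big(1-\frac1n\Big)\cdot\frac1{2n}\cdot(n-1)|V_{t+1}|\cdot|V_{-\tau}|\cdot\Big(1-\frac1n\Big)\ge\Big(1-\frac1n\Big)^3\frac{\tau B^2}{2}\ge n$$

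for large $n$, because $\tau B^2\ge3n$. $\square$

The order constructed for the upper bound uses $x$ and $y$. It is a statement about the $LU$ factorization of a known $M$-matrix, and we do not claim that it can be found with $O(n^2)$ additional operations. The lower bound, on the other hand, applies to tests as well.

**Remark 4.3.** The early exits of the test in [12] do not avoid the lower bound. Up to the stage exhibited above, $V_0$ and at least one of $V_{\pm\tau}$ have remaining indices. Following the arcs of $E$ and then a cycle, we find a row of the Schur complement whose off-diagonal entries have absolute sum at least $(1-1/n)\min\{m,\tau B\}>1$. So that Schur complement is not diagonally dominant by rows. Nor is it triangular, since it inherits the irreducibility of $M$.

Hence the test of [12] forms matrix entries of size $n-o(n)$ on this example. The same happens with any other symmetric pivoting rule and any normalization of the right-hand side. On the same matrix, Algorithm 2.2 has growth factor at most $q$.
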